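# Remote State Estimation over Hybrid Channels: A Corrected Threshold Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports a scalar Gaussian autoregressive source over either a fast Gilbert–Elliott (GE) channel or a slow reliable channel, and pays for squared error and transmission energy. Under a mean-square stability condition, Dutta, Singh, and Bhatnagar state that an optimal policy has one error threshold per GE state, with a direction determined by four parameter regions. We show by an explicit example that this statement is false as written. We then give a short, self-contained proof of all of it except one case, which concerns the good GE state in a part of the first region. In that case we prove that two thresholds suffice, and that both can be necessary. The exceptional case requires a negatively correlated channel, so the original statement holds in full for memoryless and positively correlated channels. One contraction argument treats the discounted and average cost criteria together.

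*Index Terms:* Remote estimation, Gilbert–Elliott channel, hybrid channels, threshold policies, average cost.

## I. Introduction

A sensor in a networked control system has to weigh the accuracy of a remote estimate against the cost of communication. With a single channel, the best rule often compares the estimation error with a threshold. This is shown in [1] for a first-order source, and in [2] for transmission over a Gilbert–Elliott (GE) channel. A choice between channels is more delicate. The work [3] shows that symmetric threshold rules can be suboptimal when a noisy channel is paired with a noiseless one.

Pan, Bedewy, Sun, and Shroff [4] pair a fast GE channel with a slow reliable channel and minimize the age of information. They divide the parameters into four regions and obtain a threshold policy in each. Where their Q-function is neither supermodular nor submodular, they show instead that the optimal decision is constant.

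Dutta, Singh, and Bhatnagar [5] use this hybrid channel to estimate an autoregressive (AR) source, with an energy cost for each transmission. Their main result [5, Theorem 2] states a four-region threshold structure for the average cost. They derive it from a discounted version [5, Theorem 1] by a vanishing discount argument, which involves irreducibility, Nummelin splitting, a drift condition, and hitting-time estimates. We know of no other proof.

The aim of this paper is a simpler proof. The statement of [5] cannot be proved in full, because one of its assertions is false. Under the stability assumption of [5], our contributions are as follows.

1. We solve the optimality equation for both criteria by a single sup-norm contraction. No vanishing discount limit or recurrence theory is needed.
2. We prove every assertion of [5, Theorems 1 and 2], except the one for the good GE state on a subset $R_1^+$ of the first region. There we prove that it is optimal to use the slow channel on an interval of error magnitudes (Theorem 1). Most cases follow immediately from one slope bound.
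3. We show that the remaining assertion fails on an open set of parameters, for the average cost and for discount factors near one (Theorem 2). We do not claim that it fails at every point of $R_1^+$.

Subtracting a minorizing measure to obtain a contraction is a known device; see [6], [7], and, for semi-Markov models, [8]. The regions, and the idea of comparing the growth rates of the two Q-functions, come from [4], [5]. Our treatment of the third region follows [4] in looking for a constant decision where this comparison is inconclusive.

Section II describes the model, and Section III solves the optimality equation. Section IV proves the structural theorem. Section V gives the counterexample, and Section VI concludes. Two elementary lemmas are proved in the Appendix.

*Notations:* Throughout, $w\sim\mathcal N(0,1)$ and $Z=w^2$. A function on $[0,\infty)$ has *slopes between* $\alpha$ and $\alpha'$ if all its difference quotients lie in the closed interval with these endpoints, taken in either order. This property and concavity are both preserved by minima and pointwise limits. We write $\|\cdot\|$ for the supremum norm and $\mathbb E[X;C]$ for $\mathbb E[X\mathbf 1(C)]$.

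## II. Problem Formulation

### A. System Model

We use the model of [5]. The source is $x(t+1)=ax(t)+w(t)$, where $a\in\mathbb R$ and $x(0),w(0),w(1),\dots$ are independent $\mathcal N(0,1)$ variables.

Channel 1 has a state $c(t)\in\{0,1\}$. This is a Markov chain, independent of the source, with transition probabilities $p_{ij}\in(0,1)$ and $d$-step probabilities $p^{(d)}_{ij}$. A packet sent on Channel 1 at time $t$ arrives at $t+1$ if $c(t)=1$, and is lost otherwise. A packet sent on Channel 2 always arrives, after $d\ge2$ slots.

Let $r(t)\in\{0,\dots,d-1\}$ be the time remaining for a packet on Channel 2. If $r(t)\ge1$, the sensor must idle, and $u(t)=0$. If $r(t)=0$, it picks a channel $u(t)\in\{1,2\}$. Picking Channel 2 sets $r(t+1)=d-1$. The estimation error starts at $\Delta(0)=x(0)$ and obeys

$$
\Delta(t+1)=\begin{cases}
w(t) & \text{if } u(t)=1 \text{ and } c(t)=1,\\
\sum_{s=t-d+1}^{t}a^{t-s}w(s) & \text{if } r(t)=1,\\
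a\Delta(t)+w(t) & \text{otherwise.}
\end{cases}\tag{1}
$$

### B. Optimization Problem

A policy chooses $u(t)$ from the information $\mathcal I(t)$, which consists of $x$ and $r$ up to time $t$, and $c$ and $u$ up to time $t-1$. The cost of slot $t$ is $\ell(t)=\Delta(t)^2+\lambda\mathbf 1(u(t)\ne0)$, where $\lambda>0$. We fix $\beta\in(0,1]$ and minimize

$$
\mathbb E\sum_{t\ge0}\beta^t\ell(t)\quad\text{if }\beta<1,
\qquad
\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\ell(t)\quad\text{if }\beta=1.\tag{2}
$$

The following condition from [5] is in force throughout.

**Assumption 1.** $a^2p_{00}=a^2(1-p_{01})<1$.

We take $r(0)=0$. Otherwise nothing can be decided before time $r(0)$, and we restart the clock there. This is harmless, since we use only that the initial error has a density and a finite second moment.

## III. MDP Formulation and Value Iteration

### A. MDP Formulation

We form a Markov decision process (MDP) at the *decision times* $0=t_0<t_1<\cdots$, at which $r(t)=0$. Its state is
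$$s_n=(y,c)=\big(\Delta(t_n)^2,\;c(t_n-1)\big).$$
Define

$$
A=\sum_{i<d}(\beta a^2)^i,\qquad B=\frac1{1-\beta a^2p_{00}},\qquad \sigma^2=\sum_{i<d}a^{2i},\qquad \tau=\sum_{i<d}\beta^i,
$$

where the sums start at $i=0$. By (1), the two actions have the following effects, conditionally on $\mathcal I(t_n)$.

- **Channel 1** takes one slot and costs $y+\lambda$. The next state is $((a\sqrt y+w)^2,0)$ with probability $p_{c0}$, and $(Z,1)$ with probability $p_{c1}$.
- **Channel 2** takes $d$ slots. Their expected cost, discounted to time $t_n$, is $Ay+L$, where $L=\lambda+\sum_{i<d}\beta^i\sum_{k<i}a^{2k}$. The next state is $(\sigma^2Z,j)$ with probability $p^{(d)}_{cj}$.

The transition law in [5, Table I] gives the same description, so our results apply to that formulation as well.

Comparing two Gaussian densities gives

$$
\mathbb Ef(s'Z)\ge\sqrt{s/s'}\;\mathbb Ef(sZ)\qquad\text{for } f\ge0 \text{ and } 0<s\le s'.\tag{3}
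$$

Put $p_*=\min\{p_{01},p_{11}\}$, so that $p^{(d)}_{c1}\ge p_*$. By (3), under either action the law of the next state is at least $p_*/\sigma$ times the law of $(Z,1)$.

### B. Value Iteration

Let $Kf(y)=\mathbb Ef((a\sqrt y+w)^2)$ and $\varepsilon=\beta^dp_*/(d\sigma)$. Consider a pair $h=(h_0,h_1)$ of continuous functions on $[0,\infty)$ of at most linear growth, and write $h(y,c)=h_c(y)$. Set $g=\varepsilon\,\mathbb Eh_1(Z)$ and

$$
\begin{aligned}
Q(y,c;1)&=y+\lambda-g+\beta p_{c0}Kh_0(y)+\beta p_{c1}\mathbb Eh_1(Z),\\
Q(y,c;2)&=Ay+L-\tau g+\beta^d\sum_jp^{(d)}_{cj}\,\mathbb Eh_j(\sigma^2Z).
\end{aligned}\tag{4}
$$

Define $\mathcal Th=\min_{u\in\{1,2\}}Q(\cdot\,;u)$. Finally, let $m_0=\min\{A,B\}$ and $m_1=\min\{A,\,1+\beta a^2p_{10}m_0\}$.

**Proposition 1.** *The iterates of $\mathcal T$, started from $h^{(0)}_c(y)=m_cy$, converge uniformly to a fixed point $h$. Each function $h_c(y)-m_cy$ is bounded and continuous, and $h_0$ is concave with slopes between $A$ and $B$.*

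*Proof.* Both expressions in (4) are order-preserving in $h$, including its effect through $g$. For the first this holds because $\beta p_{c1}\ge\varepsilon$. For the second it follows from (3) and $\beta^dp^{(d)}_{c1}/\sigma\ge\tau\varepsilon$. Adding a constant $k\ge0$ to $h$ raises the two expressions by $(\beta-\varepsilon)k$ and $(\beta^d-\tau\varepsilon)k$. Hence
$$\|\mathcal Th-\mathcal Th'\|\le(1-\varepsilon)\|h-h'\|.$$

The map $\phi(s)=1+\beta a^2p_{00}s$ is a non-decreasing contraction with fixed point $B$. It therefore maps the interval between $A$ and $B$ into itself, and $\min\{A,\phi(m_0)\}=m_0$.

It follows that $(\mathcal Th^{(0)})_c$ is the minimum of two affine functions, the smaller of whose slopes is $m_c$. So $\|\mathcal Th^{(0)}-h^{(0)}\|<\infty$, and the iterates $h^{(n)}$ converge to a fixed point $h$, with

$$
\|h-h^{(n)}\|\le\varepsilon^{-1}(1-\varepsilon)^n\|\mathcal Th^{(0)}-h^{(0)}\|.\tag{5}
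$$

Suppose that $h^{(n)}_0$ is concave with slopes between $A$ and $B$, as it is for $n=0$. By Lemma 1 and the invariance of this interval under $\phi$, the corresponding $Q(\cdot,0;1)$ has the same two properties. So does $Q(\cdot,0;2)$, which is affine with slope $A$. The properties pass to the minimum $h_0^{(n+1)}$, and then to the limit. ∎

From now on, $h$, $g$, and $Q$ refer to this fixed point. The *regret* of action $u$ in state $s$ is $Q(s;u)-h(s)\ge0$.

**Proposition 2.**

*a) A policy whose regret is almost surely zero at every decision time is optimal for (2).*

*b) A stationary policy that depends on $(y,c)$ is not optimal if its regret at $(y,1)$ is positive on some nondegenerate interval of $y$.*

*Proof.* Take any policy, and let $\rho_n$ be its regret at $t_n$. By (4),

$$
\mathbb E\Big[\sum_{t=t_n}^{t_{n+1}-1}\beta^t(\ell(t)-g)+\beta^{t_{n+1}}h(s_{n+1})-\beta^{t_n}h(s_n)\,\Big|\,\mathcal I(t_n)\Big]=\beta^{t_n}\rho_n .
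$$

Multiply by $\mathbf 1(t_n<T)$, take expectations, and sum over $n$. The terms in $h$ telescope, and we get

$$
\mathbb E\sum_{t<T}\beta^t(\ell(t)-g)=\mathbb Eh(s_0)+\mathbb E\sum_{n:\,t_n<T}\beta^{t_n}\rho_n+O(\beta^T).\tag{6}
$$

The remainder has two parts. One is the value of $h$ at the first decision time in $[T,T+d)$. The other comes from the unfinished slots of a transmission begun in $(T-d,T)$. Both have expectation $O(\beta^T)$ by Lemma 2, since $h$ and the expected cost of a transmission grow at most linearly in $y$.

By (6), every policy has cost at least $g$ if $\beta=1$, and at least $g/(1-\beta)+\mathbb Eh(s_0)$ if $\beta<1$. A policy with zero regret attains this bound, which proves a).

For b), let $\bar\rho>0$ be the expected regret at the random state $(Z,1)$. The minorization following (3) gives $\mathbb E\rho_n\ge p_*\bar\rho/\sigma$ for all $n\ge1$. Since $t_n\le nd$, (6) shows that the cost exceeds the optimum by at least $\beta^dp_*\bar\rho/(d\sigma)$. ∎

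## IV. Structural Results

A stationary policy consists of two rules for choosing a channel, one for each value of the last observed GE state $c$.

**Definition 1.** A rule is

- *non-decreasing* if, for some $\Delta^*$, it picks Channel 2 exactly when $|\Delta|>\Delta^*$;
- *non-increasing* if, for some $\Delta^*$, it picks Channel 2 exactly when $|\Delta|\le\Delta^*$;
- a *band rule* if, for some $\Delta_*\le\Delta^*$, it picks Channel 2 exactly when $\Delta_*<|\Delta|\le\Delta^*$.

The first two are the threshold-type rules of [5]. Thresholds range over $[0,\infty]$. The value $\infty$ is needed already for $a=0$, where it is best to use Channel 2 always.

### A. Analysis of the Discounted and Average Cost MDPs

Put
$$G_c=1+\beta a^2p_{c0}A-A,\qquad H_c=1+\beta a^2p_{c0}B-A.$$
The functions that define the regions in [5] are $F=B-A$, $G=G_1$, and $H=H_1$. With $\nu=\beta(p_{00}-p_{10})$, direct calculation gives

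$$
H_0=F,\qquad G_0=F/B,\qquad H-G=\beta a^2p_{10}F,\qquad G_0-G=a^2A\nu.\tag{7}
$$

**Definition 2.** The four regions of [5] are

$$
\begin{aligned}
R_1&=\{F\le0,\ H\le0\}, & R_2&=\{F\le0,\ H>0\},\\
R_3&=\{F>0,\ G\le0\}, & R_4&=\{F>0,\ G>0\}.
\end{aligned}
$$

We also set $R_1^+=R_1\cap\{G>0\}$.

On $R_1^+$ we have $G_0\le0<G$, so $\nu<0$ by (7). Thus $R_1^+$ contains only negatively correlated channels, those with $p_{01}+p_{10}>1$.

**Theorem 1.** *Let Assumption 1 hold, and let $\lambda>0$ and $\beta\in(0,1]$. Problem (2) has an optimal stationary policy whose rules have the following form.*

| Region | Rule for $c=0$ | Rule for $c=1$ |
|---|---|---|
| $R_1\setminus R_1^+$ | non-increasing | non-increasing |
| $R_1^+$ | non-increasing | band |
| $R_2$ | non-increasing | non-decreasing |
| $R_3$ | non-decreasing | non-increasing |
| $R_4$ | non-decreasing | non-decreasing |

Theorems 1 and 2 of [5] assert this table with "non-increasing" in place of "band".

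*Proof.* Let $D_c(y)=Q(y,c;1)-Q(y,c;2)$. By Proposition 2a), it is optimal to pick Channel 1 where $D_c<0$ and Channel 2 where $D_c>0$, with ties broken arbitrarily. The error has no atoms, so the choice at finitely many values of $\Delta$ is immaterial. Proposition 1 and Lemma 1 give

$$
D_c\ \text{ is concave, with slopes between } G_c \text{ and } H_c.\tag{8}
$$

If $D_c$ is non-decreasing or non-increasing, we obtain a rule of the same name. Together with (7), this settles all entries but one.

- For $c=0$, both $G_0$ and $H_0$ have the sign of $F$. This gives the rules for $c=0$.
- In $R_2$ we have $G\ge H>0$, and in $R_4$ we have $H\ge G>0$. So $D_1$ is increasing.
- In $R_1\setminus R_1^+$ we have $G,H\le0$. So $D_1$ is non-increasing.
- In $R_1^+$, concavity makes $\{D_1\ge0\}$ an interval. This gives a band rule.

It remains to treat $c=1$ in $R_3$. We first rewrite (4) in a form valid in every region. Write $Q(y,c;2)=Ay+k_c$, and set
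$$v_c=\min\{D_c,0\},\qquad U_c=\mathbb Ev_c(Z),\qquad S_c=\mathbb Ev_c(\sigma^2Z).$$
Substituting $h_c(y)=Ay+k_c+v_c(y)$ into (4) gives

$$
D_c(y)=G_cy+e_c+\beta p_{c0}Kv_0(y),\tag{9}
$$

where

$$
\begin{aligned}
e_c&=\lambda-g+\beta A+\beta\sum_jp_{cj}k_j+\beta p_{c1}U_1-k_c,\\
k_c&=L-\tau g+\beta^dA\sigma^2+\beta^d\sum_jp^{(d)}_{cj}(k_j+S_j).
\end{aligned}\tag{10}
$$

Subtract the equations for $c=1$ from those for $c=0$, using $\beta^d(p^{(d)}_{00}-p^{(d)}_{10})=\nu^d$. We get
$$e_0-e_1=(\nu-1)(k_0-k_1)-\nu U_1,\qquad k_0-k_1=\nu^d(k_0-k_1+S_0-S_1).$$
Eliminating $k_0-k_1$ yields

$$
e_0-e_1=\nu\big[\eta(S_1-S_0)-U_1\big],\qquad \eta=\frac{\nu^{d-1}}{1+\nu+\dots+\nu^{d-1}}.\tag{11}
$$

Now let the parameters lie in $R_3$. Then $G\le0<G_0$, so $0<\nu<1$ by (7). Assumption 1 gives $1/\nu>a^2$. Hence $1/\eta=\sum_{i<d}\nu^{-i}\ge\sigma^2$.

*Case i) $e_1\le0$.* By (9), $D_1\le0$. Channel 1 is always optimal for $c=1$, and we take $\Delta^*=0$.

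*Case ii) $e_1>0$.* Since $G\le\min\{H,0\}$, (8) shows that the slopes of $v_1$ are at least $G$. By (9), $v_1(y)\le Gy+e_1$. Therefore

$$
v_1(\sigma^2y)\ \ge\ v_1(y)+(\sigma^2-1)Gy\ \ge\ \sigma^2\big(v_1(y)-e_1\big).
$$

Taking $y=Z$ and using $S_1\le0$, we get $\eta S_1\ge S_1/\sigma^2\ge U_1-e_1$. As $S_0\le0$, (11) now gives $e_0\ge(1-\nu)e_1>0$.

In $R_3$ the function $v_0$ is non-decreasing. So (9) gives $D_0(0)\ge\beta p_{00}v_0(0)$, and hence $v_0(0)\ge\beta p_{00}v_0(0)$. This forces $v_0(0)=0$, and thus $v_0\equiv0$. By (9), $D_1(y)=Gy+e_1$, which is non-increasing. ∎

### B. Intuition Behind the Regions

One more unit of squared error costs $A$ if Channel 2 is used at once. It costs $A+G_c$ if Channel 1 is tried once, with Channel 2 as the fallback. It costs $A+H_c$ if Channel 1 is used until it succeeds. By (8), the marginal cost of starting with Channel 1 and then acting optimally lies between the last two values. When $G_c$ and $H_c$ have the same sign, this fixes the direction of the threshold.

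In $R_1^+$ we have $H\le0<G$, so $D_1$ may first rise and then fall.

**Remark 1.** Part 1) of the proof of [5, Theorem 1] bounds the value function for $c=0$ by $B\Delta^2$ plus a constant. It then uses $B$ as an upper bound on the rate of increase in $\Delta^2$. A pointwise bound does not control increments in this way. By Proposition 1, $B$ is in fact a lower bound on the slopes when $F\le0$.

## V. A Counterexample

**Theorem 2.** *Let $d=2$.*

*a) The point $(\beta,a,p_{01},p_{10},\lambda)=(1,1,\frac34,\frac34,\frac{13}{10})$ satisfies Assumption 1 and lies in $R_1$. At this point, no optimal stationary policy has a non-increasing rule for $c=1$ and a threshold-type rule for $c=0$.*

*b) Every sufficiently close point with $\beta\le1$ and $H<0$ also lies in $R_1$. At such a point, no policy made of two threshold-type rules, in any directions, is optimal.*

Points as in b) are obtained by slightly lowering $p_{10}$ or $\beta$. Thus part 1) of both Theorem 1 and Theorem 2 in [5] is false.

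*Proof.* a) At this point,
$$A=\sigma^2=\tau=2,\quad B=\tfrac43,\quad L=\lambda+1,\quad \nu=-\tfrac12,\quad \eta=-1.$$
Hence $F=-\frac23$, $G_0=-\frac12$, $G=\frac12$, and $H=0$, so the point lies in $R_1^+$. By (8), $D_1$ is non-decreasing and the slopes of $v_0$ are at least $-\frac23$.

The GE transition matrix is doubly stochastic. Summing (10) over $c$ therefore gives
$$e_0+e_1=2\lambda-2g+4+U_1,\qquad 4g=2\lambda+10+S_0+S_1.$$
Combining these with (9) and (11), we obtain

$$
\begin{aligned}
D_0(y)&=-\tfrac12y+e_0+\tfrac14Kv_0(y), &\qquad 2e_0&=\lambda-1+\tfrac32U_1-S_0,\\
D_1(y)&=\tfrac12y+e_1+\tfrac34Kv_0(y), & 2e_1&=\lambda-1+\tfrac12U_1-S_1.
\end{aligned}\tag{12}
$$

**Step 1: $D_1(0)<0$.** Suppose not. Then $v_1\equiv0$ and $e_1=\frac3{20}$. From $0\le D_1(0)=e_1+\frac34U_0$ we get $U_0\ge-\frac15$.

The slope bound on $v_0$ gives $S_0\ge U_0-\frac23\ge-\frac{13}{15}$. Hence $2e_0\le\frac76$, and $v_0(y)\le D_0(y)\le-\frac12(y-\frac76)$. Since also $v_0\le0$,

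$$
U_0\le-\tfrac12\,\mathbb E\big[Z-\tfrac76;\,Z>1\big]
=-\tfrac12\Big(\sqrt{\tfrac{2}{\pi e}}-\tfrac16\,\mathbb P(|w|>1)\Big)
<-\tfrac12(0.48-0.06).
$$

So $U_0<-0.21$, which contradicts $U_0\ge-\frac15$.

**Step 2: $D_1(y_1)>0$ for some $y_1$.** The function $v_0(y)+\frac23y=h_0(y)-\frac43y-k_0$ is non-decreasing, and it is bounded by Proposition 1. We can therefore write
$$v_0(y)=b-\tfrac23y-\psi(y),$$
where $\psi\ge0$ is bounded and tends to $0$ as $y\to\infty$. Then $K\psi$ also tends to $0$, and $Kv_0(y)=b-\frac23(y+1)-K\psi(y)$.

For large $y$ we have $v_0=D_0$. Letting $y\to\infty$ in the formula for $D_0$ gives $e_0=\frac34b+\frac16$. The formula for $D_1$ becomes
$$D_1=\delta-\tfrac34K\psi,\qquad \delta=e_1+\tfrac34b-\tfrac12 .$$

Suppose that $D_1\le0$ everywhere. Then $\delta\le0$ and $v_1=D_1$. Put $\psi_j=\mathbb E\psi(jZ)$. Variances of independent Gaussians add, so $\mathbb EK\psi(jZ)=\psi_{j+1}$. Consequently,
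$$S_0=b-\tfrac43-\psi_2,\qquad U_1=\delta-\tfrac34\psi_2,\qquad S_1=\delta-\tfrac34\psi_3 .$$
The two right-hand equations in (12) become

$$
\tfrac52b-\tfrac32\delta=\lambda-\tfrac18\psi_2,\qquad
\tfrac52\delta-\tfrac32b=\lambda-2-\tfrac38\psi_2+\tfrac34\psi_3 .
$$

Three times the first plus five times the second is
$$8\delta=8\lambda-10+\tfrac34(5\psi_3-3\psi_2).$$
By (3), $\psi_3\ge\sqrt{2/3}\,\psi_2\ge\frac35\psi_2$. Hence $\delta\ge\lambda-\frac54>0$, which contradicts $\delta\le0$.

**Step 3: conclusion.** Consider a non-increasing rule for $c=1$. If $\Delta^*>0$, it picks Channel 2 near $y=0$, where $D_1<0$. If $\Delta^*=0$, it picks Channel 1 near $y_1$, where $D_1>0$. In both cases the policy is not optimal, by Proposition 2b).

b) By induction and dominated convergence, each iterate $h^{(n)}_c(y)$ is jointly continuous in $y$ and the parameters, with locally uniform linear growth in $y$. The bound (5) is locally uniform in the parameters. So $D_1(y)$ depends continuously on them, and the inequalities $D_1(0)<0<D_1(y_1)$ persist near the point in a). Assumption 1 and $F<0$ persist too. Step 3 then excludes non-increasing rules for $c=1$.

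Since $h_0(y)-By$ is bounded, so is $D_1(y)-Hy$. If $H<0$, then $D_1(y)<0$ for all large $y$. A non-decreasing rule thus has positive regret for large $y$ if $\Delta^*<\infty$, and near $y_1$ if $\Delta^*=\infty$. Proposition 2b) excludes it as well. ∎

## VI. Conclusion

Under the stability condition $a^2(1-p_{01})<1$, one contraction solves the hybrid channel scheduling problem for both the discounted and the average cost. A slope bound in the squared error, with one further inequality in $R_3$, then gives the form of an optimal policy. The threshold structure stated in [5] holds outside $R_1^+$, and in particular whenever $p_{01}+p_{10}\le1$. Inside $R_1^+$ a band rule is optimal for the good GE state, and it cannot in general be replaced by a single threshold.

## Appendix

**Lemma 1.** *If $f$ is concave on $[0,\infty)$ with slopes between $\alpha$ and $\alpha'$, then $Kf$ is concave with slopes between $a^2\alpha$ and $a^2\alpha'$.*

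*Proof.* We use the classical Poisson mixture form of the noncentral chi-square law [9, Ch. 29]. Let $X_n=Z+Y_1+\dots+Y_n$, where the summands are independent and each $Y_i$ is chi-square with two degrees of freedom. Then $(a\sqrt y+w)^2$ has the law of $X_N$, where $N$ is an independent Poisson variable with mean $a^2y/2$.

Thus $Kf(y)=\mathbb Ef_N$, where $f_n=\mathbb Ef(X_n)$ grows at most linearly in $n$. Differentiating the Poisson series term by term gives

$$
(Kf)'=\frac{a^2}2\,\mathbb E[f_{N+1}-f_N],\qquad (Kf)''=\frac{a^4}4\,\mathbb E[f_{N+2}-2f_{N+1}+f_N].
$$

Let $Y$ be an independent copy of $Y_1$, so that $f_{n+1}-f_n=\mathbb E[f(X_n+Y)-f(X_n)]$. This lies between $2\alpha$ and $2\alpha'$, because $\mathbb EY=2$. It is non-increasing in $n$, because $f$ is concave and $X_n$ increases with $n$. Both claims follow. ∎

**Lemma 2.** *Under Assumption 1, every policy satisfies $\sup_t\mathbb E[\Delta(t)^2;\,r(t)=0]<\infty$.*

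*Proof.* Let $M_t(c)=\mathbb E[\Delta(t)^2;\,r(t)=0,\ c(t-1)=c]$. If $t+1$ is a decision time, then it ends either a Channel 2 transmission or a Channel 1 attempt made at time $t$. The first possibility contributes at most $\sigma^2$ to each $M_{t+1}(c)$. Applying (1) to the second gives

$$
M_{t+1}(1)\le\sigma^2+1,\qquad M_{t+1}(0)\le\sigma^2+1+a^2p_{10}M_t(1)+a^2p_{00}M_t(0).
$$

Since $a^2p_{00}<1$, both sequences are bounded. ∎
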